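# HOLES IN FEASIBLE SETS OF STATIONARY GAS NETWORKS: A SHARP BOUND BY THE NUMBER OF CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convexity and star-shapedness theorems of Gugat, Schultz and Schuster for feasible loads can be extended. We consider Weymouth flow with arbitrary pressure bounds. Compressors have fixed ratios and do not lie on cycles.

If the graph has $k$ independent cycles and the loads obey arbitrary interval constraints, a nonempty feasible set has no reduced homology in degree $k$ or higher. On a tree it is contractible. The bound is sharp: for every $k\ge1$ we construct a network with $k$ independent cycles whose feasible set is homotopy equivalent to a sphere of dimension $k-1$.

If one node is an entry and all others are exits without load limits, a nonempty feasible set is contractible on every graph. With two entries it can be homeomorphic to any nonempty finite simplicial complex. In both constructions, only one pair of pressure intervals is disjoint.

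*2020 Mathematics Subject Classification.* Primary: 90B10; Secondary: 58E05, 90C15.

*Key words and phrases.* Gas networks, feasible loads, star-shapedness, contractibility, cycle rank, Morse theory.

## 1. Introduction and motivation.

This paper concerns the shape of the set $M$ of loads that a stationary gas network can serve within given pressure bounds.

In [5, 7], the probability of $M$ under a Gaussian distribution is computed by the spheric-radial decomposition. This method intersects $M$ with rays from the mean, and it is simplest when every intersection is an interval. With this motivation, Gugat, Schultz and Schuster [6, Theorem 4.2] prove for networks without compressors that $M$ is star-shaped with respect to $0$ under three hypotheses:

- **(H1)** The graph is a tree.
- **(H2)** One node is an entry, and all other nodes are exits with arbitrary nonnegative loads.
- **(H3)** The pressure bounds satisfy $p_v^{\max}\ge p_{v'}^{\min}$ for all nodes $v,v'$.

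They obtain convexity when the tree is a path starting at the entry, and they also treat compressors. Without (H3), they show that every ray from $0$ meets $M$ in an interval [6, Lemma 4.4]. That property does not restrict the topology of $M$, since every subset of an affine hyperplane missing $0$ has it. In [13], Schewe, Schmidt and Thürauf examine convexity, connectedness and star-shapedness for several flow models. For networks without compressors, they show nonconvexity in general and star-shapedness under (H3).

We ask what survives when the hypotheses are dropped. We say that $M\neq\emptyset$ has a *hole of dimension $j$* if its reduced integral homology group $\tilde H_j(M)$ is nonzero. A hole of dimension $0$ means that $M$ is disconnected. A set with a hole is not star-shaped with respect to any point, and no homeomorphic change of variables can make it so. Holes therefore limit every possible extension of the theorems in [6].

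For the model of Section 2, in which compressors do not lie on cycles, we prove the following about nonempty feasible sets.

1. Under (H2) alone, $M$ is contractible (Theorem 3.2).
2. Under (H1) alone, $M$ is contractible, even with arbitrary interval constraints on the loads. More generally, a hole of dimension $j$ requires at least $j+1$ independent cycles (Theorem 4.3).
3. This lower bound is attained for every $j$ (Theorem 4.4).
4. Without a bound on the number of cycles, $M$ can be homeomorphic to any nonempty finite simplicial complex (Theorem 5.1).

The networks in items 3 and 4 violate (H2) and (H3) minimally. They have two entries, all other nodes are exits, and (H3) fails for a single pair of nodes. We know of no earlier bound on the degree of the homology of $M$ in terms of the cycles of the graph.

Several ideas come from other fields. Closedness of subsolutions under maxima is classical (see [14]), and the contraction in Section 3 is that of tropically convex sets [4]. Deducing the vanishing of homology from a bound on Morse indices follows Andreotti and Frankel [1]. The cycle rank plays a related role in nodal counts on graphs [2], and Theorem 5.1 is in the spirit of Mnëv's universality theorem [11]. The main new tool is a uniform inequality for graph Laplacians, Lemma 4.2.

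Section 2 introduces the model. Section 3 treats one entry, Section 4 proves the sharp bound, and Section 5 treats two entries.

## 2. Mathematical modeling.

We use the equations of [6], but allow general graphs and general load intervals.

### 2.1. Model description.

Let $G=(V,E)$ be a connected directed graph without loops. Parallel edges are allowed. An edge $e$ has foot $f(e)$ and head $h(e)$, and $A$ is the incidence matrix, with entry $-1$ at the foot and $1$ at the head. Cycles are understood without orientation. The number of independent cycles is
$$k(G)=\dim\ker A=|E|-|V|+1 .$$

Every edge is a pipe or a compressor. Loads $b$, flows $q$ and pressures $p$ satisfy $Aq=b$ and
$$p_{f(e)}^2-p_{h(e)}^2=\phi_e|q_e|q_e\quad\text{on pipes},\qquad p_{h(e)}^2=u_e\,p_{f(e)}^2\quad\text{on compressors},\tag{1}$$
with constants $\phi_e,u_e>0$. **Throughout, no compressor lies on a cycle.** On trees this is automatic. A network without compressors is called *passive*.

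Every node has pressure bounds $0<p_v^{\min}\le p_v^{\max}<\infty$ and a nonempty closed load interval $B_v$. With $B=\prod_vB_v$, the feasible set is
$$M=\{\,b\in B \mid \text{there are } p\in[p^{\min},p^{\max}] \text{ and } q\in\mathbb R^E \text{ with } Aq=b \text{ and (1)}\,\}.$$

**Definition 2.1.** A node $v$ is an *entry* if $B_v=(-\infty,0]$, an *exit* if $B_v=[0,\infty)$, and a *junction* if $B_v=\{0\}$. A *conflict* is a pair $(v,v')$ with $p_v^{\max}<p_{v'}^{\min}$.

Thus (H3) says that there is no conflict.

### 2.2. Model characterization.

In a passive network we use the potentials $\pi_v=p_v^2$, the conductances $c_e=\phi_e^{-1/2}$ and the function $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$. The potentials determine the loads
$$\beta_v(\pi)=\sum_{e=\{v,v'\}}c_e\,\psi(\pi_{v'}-\pi_v),$$
where the sum runs over the edges at $v$. Hence $M=\beta(P)$ for the compact semialgebraic set
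$$P=\{\pi\in[\pi^{\min},\pi^{\max}]\mid\beta(\pi)\in B\}.$$
Adding one constant to all potential bounds does not change $M$, so our examples may use nonpositive potentials. We write $\Delta_ex=x_{f(e)}-x_{h(e)}$ and $\mathbb R^V_0=\{b\mid\sum_vb_v=0\}$.

**Lemma 2.2.** *For a passive network, $\beta$ induces a homeomorphism $\mathbb R^V/\mathbb R\mathbf 1\to\mathbb R^V_0$. The map $\beta:P\to M$ is a homotopy equivalence. It is a homeomorphism if the pressure at some node is fixed.*

*Proof.* The map $-\beta$ is the gradient of $\frac23\sum_ec_e|\Delta_e\pi|^{3/2}$. On $\mathbb R^V/\mathbb R\mathbf 1$ this function is differentiable, strictly convex and superlinear. The gradient of such a function is a homeomorphism onto the dual space [12, Theorems 26.5 and 26.6]. This gives the first and the last claim.

Let $\sigma(b)$ be the solution of $\beta(\sigma)=b$ that vanishes at a fixed node. Then
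$$\hat\sigma(b)=\sigma(b)+\max_v\big(\pi_v^{\min}-\sigma_v(b)\big)\mathbf 1$$
is a continuous map $M\to P$ with $\beta\circ\hat\sigma=\mathrm{id}$. For $\pi\in P$, the segment from $\pi$ to $\hat\sigma(\beta(\pi))$ is parallel to $\mathbf 1$ and lies in $P$. These segments give the required homotopy. □

**Lemma 2.3.** *A nonempty feasible set is homotopy equivalent to the feasible set of a passive network with the same number of independent cycles. If (H2) holds for the given network, the passive one can be chosen to satisfy (H2).*

*Proof.* Since compressors lie on no cycle, there are numbers $\gamma_v>0$ with $\gamma_{h(e)}=\gamma_{f(e)}$ on pipes and $\gamma_{h(e)}=u_e\gamma_{f(e)}$ on compressors. In the variables $\pi_v=p_v^2/\gamma_v$, a pipe has the constant $\phi_e/\gamma_{f(e)}$, and both ends of a compressor have the same potential.

Contract all compressors. For each merged node, intersect the potential intervals and add the load intervals. This gives a passive network with the same $k(G)$, a load box $B'$ and a feasible set $M'$.

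Let $T:B\to B'$ add the loads within each merged node. The compressors inside a merged node form a tree, so their flows can realize any division of its total load. Hence $M=T^{-1}(M')$.

The map $T$ has a continuous right inverse: start at a fixed point of $B$, and move the loads in a fixed order, each as far as needed and allowed, until the required totals are reached. The fibres of $T$ are convex. As in Lemma 2.2, it follows that $T:M\to M'$ is a homotopy equivalence.

Under (H2), all new nodes but one are exits, and the remaining node has the interval $(-\infty,0]$ or $\mathbb R$. Since the loads sum to zero, we may declare it an entry. □

**Remark 1.** Suppose that a passive network satisfies (H3) and $0\in B$. Then some number $\bar\pi$ lies in all potential intervals. For $\lambda\in[0,1]$, the map $\pi\mapsto\bar\pi\mathbf 1+\lambda^2(\pi-\bar\pi\mathbf 1)$ preserves $P$ and multiplies the loads by $\lambda$. This is the star-shapedness known from [6, 13].

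## 3. Contractibility of the feasible set in networks with one entry.

Without (H3), star-shapedness fails even on a path.

**Example 1.** Take the path $v_0,v_1,v_2$ with entry $v_0$, two exits and $\phi_1=\phi_2=1$. Prescribe $\pi_0=2$, $\pi_1\in[1,2]$ and $\pi_2=1$. The feasible exit loads form the elliptic arc
$$(b_1+b_2)^2+b_2^2=1,\qquad b_1,b_2\ge0 .$$
It is not star-shaped with respect to any point.

The arc is still contractible. The next lemma explains why. Maxima of vectors are taken componentwise.

**Lemma 3.1.** *Consider a passive network with (H2). If $\pi,\pi'\in P$ and $\tau\ge0$, then $\max(\pi,\pi'-\tau\mathbf 1)\in P$.*

*Proof.* The new vector lies between $\pi$ and $\pi^{\max}$. Let $v$ be an exit. The new vector agrees at $v$ with one of $\pi$ and $\pi'-\tau\mathbf 1$, and it is at least as large as that vector elsewhere. The function $\beta_v$ is invariant under shifts and nondecreasing in $\pi_{v'}$ for $v'\ne v$. So the new load at $v$ is nonnegative. The load at the entry is then nonpositive, because the loads sum to zero. □

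**Theorem 3.2.** *Under (H2), the feasible set is empty or contractible, for every graph and all pressure bounds.*

*Proof.* By Lemmas 2.2 and 2.3, it suffices to contract $P\neq\emptyset$ for a passive network. Fix $\pi^*\in P$ and put $\tau_0=\max_v\pi_v^{\max}-\min_v\pi_v^{\min}$. For $\pi\in P$ and $\tau\in[-\tau_0,\tau_0]$, the vector
$$\max\big(\pi-\max(\tau,0)\mathbf 1,\ \pi^*-\max(-\tau,0)\mathbf 1\big)$$
lies in $P$ by Lemma 3.1. It is continuous in $(\pi,\tau)$, equals $\pi$ for $\tau=-\tau_0$, and equals $\pi^*$ for $\tau=\tau_0$. □

## 4. Holes of the feasible set in graphs with $k$ cycles.

For general load intervals, Lemma 3.1 is not available. Instead we approximate $P$ by a sublevel set of a penalty function and bound the Morse indices of that function.

We begin with two auxiliary lemmas. In them, $G$ may be disconnected unless stated otherwise, and $k(G)=\dim\ker A$ is the dimension of its space of circulations. For weights $w_e>0$, let
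$$(Lx)_v=\sum_{e=\{v,v'\}}w_e(x_v-x_{v'})$$
be the weighted Laplacian. For $\mu\in\mathbb R^V$ we define two positive semidefinite quadratic forms on $\mathbb R^V$:
$$D(\xi)=\sum_{e\in E}|\Delta_e\mu|\,(\Delta_e\xi)^2,\qquad R(\xi)=\sum_{v\in V}\Big(|(L\mu)_v|\,\xi_v^2+|\mu_v|\,(L\xi)_v^2\Big).$$

**Lemma 4.1.** *Let $G$ be connected and $\mu$ nonconstant. Let $S=\{v\mid\mu_v\ne0\}$, and let $G_1=(V_1,E_1)$ consist of the edges with an end in $S$ and their end nodes. Then*
$$R(\xi)=\sum_{v\in V_1}|(L\mu)_v|\,\xi_v^2+\sum_{v\in S}|\mu_v|\,(L\xi)_v^2\tag{2}$$
*is a quadratic form on $\mathbb R^{V_1}$, and its null space $N\subseteq\mathbb R^{V_1}$ has dimension at most $k(G_1)$.*

*Proof.* The set $V_1$ consists of $S$ and its neighbors, and $L\mu$ vanishes outside $V_1$. This gives the first claim.

Let $\xi\in N$, extended by zero to $V$. Then $\xi_v(L\mu)_v=0$ and $\mu_v(L\xi)_v=0$ for all $v$. Consider the discrete Wronskian
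$$W_e=w_e\big(\mu_{f(e)}\xi_{h(e)}-\mu_{h(e)}\xi_{f(e)}\big).$$
It vanishes outside $E_1$, and its net outflow at $v$ is
$$\sum_{e=\{v,v'\}}w_e(\mu_v\xi_{v'}-\mu_{v'}\xi_v)=\xi_v(L\mu)_v-\mu_v(L\xi)_v=0 .$$
So $\xi\mapsto W$ maps $N$ linearly into the circulations of $G_1$. We show that this map is injective.

Suppose that $W=0$. Let $S'$ be the node set of a component of the subgraph induced by $S$. Then there is a number $\lambda$ with $\xi=\lambda\mu$ on $S'$ and on all neighbors of $S'$.

Assume $\lambda\ne0$. Then $L\mu=0$ on $S'$. Since $\mu$ vanishes at the neighbors of $S'$ outside $S'$, we get
$$0=\sum_{v\in S'}\mu_v(L\mu)_v=\sum_{e\text{ with an end in }S'}w_e(\Delta_e\mu)^2 .$$
Thus $\mu$ is constant on $S'$ and no edge leaves $S'$. As $G$ is connected, $\mu$ is constant, a contradiction. Hence $\lambda=0$ for every component, and $\xi=0$ on $V_1$. □

The next lemma is a quantitative version. It is essential that its constant does not depend on $\mu$.

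**Lemma 4.2.** *For every graph $G$ and every $\Lambda\ge1$ there is a constant $C$ with the following property. For all $w\in[1/\Lambda,\Lambda]^E$ and all $\mu\in\mathbb R^V$, there is a subspace $U\subseteq\mathbb R^V$ of codimension at most $k(G)$ such that*
$$D(\xi)\le C\,R(\xi)\qquad\text{for all }\xi\in U .$$

*Proof.* We use induction on $|E|$. The case $E=\emptyset$ is trivial. Since $D$, $R$ and $k$ are additive over components, we may assume that $G$ is connected.

Suppose that the claim is false. Then for every $m\in\mathbb N$ there are data $(w^m,\mu^m)$ for which it fails with $C=m$. We denote the associated objects by $L^m,D^m,R^m$. Both forms are positively homogeneous of degree one in $\mu$, so we may assume $\max_v|\mu_v^m|=1$. After passing to a subsequence, $(w^m,\mu^m)\to(w,\mu)$. The constants below do not depend on $m$.

*Case 1: $\mu$ is constant.* For large $m$ we have $|\mu_v^m|\ge\frac12$ for all $v$. The matrices $L^m$ and their limit all have the kernel $\mathbb R\mathbf 1$. Hence there is $c>0$ such that for large $m$ and all $\xi$,
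$$R^m(\xi)\ge\tfrac12\|L^m\xi\|^2\ge c\sum_e(\Delta_e\xi)^2\ge\tfrac c2D^m(\xi).$$
This contradicts the choice of the data.

*Case 2: $\mu$ is not constant.* Take $S$, $G_1$ and $N$ from Lemma 4.1 for the limit $(w,\mu)$. Put
$$\|\xi\|_{V_1}^2=\sum_{v\in V_1}\xi_v^2,\qquad U_1=\{\xi\in\mathbb R^V\mid\xi|_{V_1}\perp N\}.$$
The codimension of $U_1$ is at most $k(G_1)$.

Insert $(w^m,\mu^m)$ into the right side of (2), keeping $S$ and $V_1$ fixed. The resulting forms depend only on $\xi|_{V_1}$ and are bounded above by $R^m$. They converge to a form that is positive definite on $N^\perp\subseteq\mathbb R^{V_1}$. So for large $m$,
$$\|\xi\|_{V_1}^2\le C_1R^m(\xi)\qquad(\xi\in U_1).\tag{3}$$

Let $G'=(V,E\setminus E_1)$, and let $L',D',R'$ belong to $G'$ with the data $(w^m,\mu^m)$. The difference $L^m-L'$ is the Laplacian of $G_1$. Therefore $L'\mu^m$ equals $L^m\mu^m$ outside $V_1$ and is bounded on $V_1$. Moreover, $\|L'\xi-L^m\xi\|$ is at most a constant times $\|\xi\|_{V_1}$. It follows that, for all $\xi$,
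$$D^m(\xi)\le D'(\xi)+C_2\|\xi\|_{V_1}^2,\qquad R'(\xi)\le2R^m(\xi)+C_2\|\xi\|_{V_1}^2 .\tag{4}$$

Since $E_1\ne\emptyset$, the induction hypothesis gives $D'\le C'R'$ on a subspace $U'_m$ of codimension at most $k(G')$. By (3) and (4),
$$D^m\le\big(2C'+(C'+1)C_1C_2\big)R^m\qquad\text{on }U_1\cap U'_m .$$
The circulations of $G_1$ and of $G'$ are circulations of $G$ with disjoint supports. Hence $k(G_1)+k(G')\le k(G)$, and $U_1\cap U'_m$ has codimension at most $k(G)$. For large $m$ this again contradicts the choice of the data. □

We can now prove the lower bound on the number of cycles.

**Theorem 4.3.** *Consider a network with $k$ independent cycles, arbitrary pressure bounds and arbitrary load intervals. If $M\ne\emptyset$, then*
$$\tilde H_j(M)=0\qquad\text{for all }j\ge k .$$
*If $k=0$, then $M$ is contractible. If $k=1$, every component of $M$ is contractible.*

*Proof.* By Lemmas 2.2 and 2.3, it suffices to prove the claims for the set $P$ of a passive network.

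**Part I: A penalty function.** The compact semialgebraic set $P$ can be triangulated [3, Theorem 9.2.1]. It is therefore a retract of an open neighborhood $\Omega\subseteq\mathbb R^V$ [8, Theorem A.7].

Write $P=\{g_1\le0,\dots,g_J\le0\}$, with one function $\pm\pi_v+\text{const}$ for each potential bound and one function $\pm\beta_v(\pi)+\text{const}$ for each finite load bound. By compactness, there is $\varepsilon>0$ with $\{g_i\le3\varepsilon\text{ for all }i\}\subseteq\Omega$.

Replace $\psi$ by the smooth odd function
$$\tilde\psi(x)=x\,(x^2+\delta)^{-1/4}+\delta x,\qquad\delta>0,$$
and denote the resulting functions by $\tilde\beta$ and $\tilde g_i$. As $\delta\to0$, we have $\tilde\psi\to\psi$ uniformly on compact sets. Fix $\delta$ such that $|\tilde g_i-g_i|\le\varepsilon$ for all $i$ on the box $[\pi^{\min}-2\varepsilon\mathbf 1,\pi^{\max}+2\varepsilon\mathbf 1]$.

We have $\delta\le\tilde\psi'\le\delta+\delta^{-1/4}$, and $\tilde\psi''$ is bounded. So there are constants $\Lambda,\Gamma$ with
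$$c_e\tilde\psi'(x)\in[1/\Lambda,\Lambda],\qquad c_e|\tilde\psi''(x)|\le\Gamma\qquad(e\in E,\ x\in\mathbb R).$$
Take $C$ from Lemma 4.2, choose $\nu\ge\max\{2\Gamma C,\ \varepsilon^{-1}\log(J+1)\}$, and define
$$F(\pi)=\sum_{i=1}^J\exp\big(\nu(\tilde g_i(\pi)-\varepsilon)\big).$$

The function $F$ is smooth and tends to $\infty$ as $\|\pi\|\to\infty$. On $P$, every summand is at most $1$. If $F(\pi)\le J+1$, then $\tilde g_i(\pi)\le2\varepsilon$ for all $i$. In that case $\pi$ lies in the above box, and so $g_i(\pi)\le3\varepsilon$. Thus
$$P\subseteq\{F\le J\}\subseteq\{F\le J+1\}\subseteq\Omega .\tag{5}$$

**Part II: The Hessian at a critical point.** Group the summands as
$$F(\pi)=\sum_v\theta_v(\pi_v)+\sum_v\omega_v(\tilde\beta_v(\pi)).$$
Each $\theta_v$ and $\omega_v$ is a sum of functions $\exp(\pm\nu x+\text{const})$, where the sum for $\omega_v$ may be empty. Hence
$$\theta_v''>0,\qquad\theta_v''\ge\nu|\theta_v'|,\qquad\omega_v''\ge\nu|\omega_v'| .\tag{6}$$

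Let $\pi\in\mathbb R^V$ be a critical point of $F$. Put $w_e=c_e\tilde\psi'(\Delta_e\pi)$ and $\mu_v=\omega_v'(\tilde\beta_v(\pi))$. The Jacobian of $\tilde\beta$ at $\pi$ is $-L$. So $\nabla F(\pi)=0$ means
$$\theta_v'(\pi_v)=(L\mu)_v\qquad(v\in V).\tag{7}$$
For all $x$ we have $\sum_v\mu_v\tilde\beta_v(x)=-\sum_ec_e(\Delta_e\mu)\,\tilde\psi(\Delta_ex)$. Therefore
$$\xi^T\nabla^2F(\pi)\,\xi=\sum_v\theta_v''\xi_v^2+\sum_v\omega_v''(L\xi)_v^2-\sum_ec_e\tilde\psi''(\Delta_e\pi)(\Delta_e\mu)(\Delta_e\xi)^2 .$$
By (6) and (7), this is at least
$$\tfrac12\sum_v\theta_v''\xi_v^2+\tfrac\nu2R(\xi)-\Gamma D(\xi).$$
By Lemma 4.2 and the choice of $\nu$, the Hessian is positive definite on a subspace of codimension at most $k$. So at every critical point of $F$, the Hessian has at most $k$ nonpositive eigenvalues.

**Part III: Morse theory.** The property just proved says that $(\nabla F,\nabla^2F)$ avoids a closed set. It is therefore open in the strong $C^2$ topology. Smooth Morse functions are dense in that topology [9, Chapter 6, Theorem 1.2]. So there is a Morse function $\hat F$ with $|\hat F-F|<\frac13$ whose critical points all have index at most $k$. Its sublevel sets are compact.

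Choose a regular value $a\in(J+\frac13,J+\frac23)$ and put $X=\{\hat F\le a\}$. By (5) we have $P\subseteq X\subseteq\Omega$, so $P$ is a retract of $X$.

Up to homotopy, passing a critical level attaches one cell for each critical point, with dimension equal to its index [10, §3]. This has two consequences. First, $X$ has the homotopy type of a finite complex of dimension at most $k$. Second, $H_i(\{\hat F\le a'\},X)=0$ for all $i>k$ and all regular values $a'>a$. Since singular chains have compact support, $H_i(\mathbb R^V,X)=0$ for $i>k$. The exact sequence of the pair gives
$$\tilde H_j(X)\cong H_{j+1}(\mathbb R^V,X)=0\qquad(j\ge k).$$
The homology of the retract $P$ injects into that of $X$. This proves the first claim.

For $k=0$, the complex is a single point, because $\tilde H_0(X)=0$. For $k=1$, it is a forest, because $H_1(X)=0$. Every component of $P$ is a retract of a component of $X$, and retracts of contractible spaces are contractible. This proves the remaining claims. □

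The bound is attained for every $k\geq1$.

**Theorem 4.4.** *For every $k\ge1$ there is a passive planar network with $k+5$ nodes and $k$ independent cycles whose feasible set is homotopy equivalent to the sphere $\mathbb S^{k-1}$. It has two entries, all other nodes are exits, and there is exactly one conflict.*

*Proof.* Put $d=k+1$. The entries are $s,t$, and the exits are $a_0,a_1,\dots,a_d,r$. The pipes are:

- $\{s,a_0\}$, with conductance $4d/5$;
- $\{a_0,a_i\}$ and $\{a_i,t\}$ for $i=1,\dots,d$, with conductance $1$;
- $\{t,r\}$, with a conductance $\kappa>0$ chosen below.

The graph is planar and has $d+4$ nodes and $2d+2$ edges, hence $k$ independent cycles. We prescribe
$$\pi_s\in[0,2],\qquad\pi_{a_0}=1,\qquad\pi_{a_i}\in[0,1]\ \ (i\ge1),\qquad\pi_t=0,\qquad\pi_r\in[-1,1].$$
The only conflict is $(t,a_0)$.

Put $z_i=\sqrt{1-\pi_{a_i}}$ for $i=1,\dots,d$, and $Y(z)=\sum_i\sqrt{1-z_i^2}$. The load constraints at $s$, $r$, $a_i$, $a_0$ and $t$ read
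$$\pi_s\ge1,\qquad\pi_r\le0,\qquad z_i\ge\tfrac1{\sqrt2},\qquad\sum_iz_i\le\tfrac{4d}5\sqrt{\pi_s-1},\qquad Y(z)\le\kappa\sqrt{-\pi_r}.$$

We deform $P$ in two steps. First raise $\pi_s$ to $2$ and lower $\pi_r$ to $-1$. Then move $z$ along the segment towards $\mathbf 1$ until $\sum_iz_i=4d/5$. Both steps preserve the constraints, since $Y$ decreases in each variable. So $P$ deformation retracts onto a copy of
$$Z=\{z\in Q\mid Y(z)\le\kappa\},\qquad Q=\Big\{z\in[\tfrac1{\sqrt2},1]^d\ \Big|\ \sum_iz_i=\tfrac{4d}5\Big\}.$$

The polytope $Q$ has dimension $k$ and contains $z^*=\frac45\mathbf 1$ in its relative interior. The function $Y$ is symmetric and strictly concave, so $z^*$ is its unique maximizer on $Q$. Choose $\kappa$ with
$$\max_{\partial Q}Y<\kappa<Y(z^*),$$
where $\partial Q$ is the relative boundary. Then $\partial Q\subseteq Z$ and $z^*\notin Z$. Within $Q$, the function $Y$ decreases along every ray from $z^*$. Radial projection from $z^*$ is therefore a deformation retraction of $Z$ onto $\partial Q\cong\mathbb S^{k-1}$. Lemma 2.2 completes the proof. □

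**Corollary 1.** *For every $j\ge0$, the least number of independent cycles in a network whose feasible set has a hole of dimension $j$ is exactly $j+1$.*

## 5. Universality of the feasible set in networks with two entries.

If the number of cycles is unrestricted, a second entry and one conflict remove all topological restrictions on $M$ except triangulability. In the construction, the sign constraint at the second entry forces many exits to have load zero at the same time.

**Theorem 5.1.** *Every nonempty finite simplicial complex is homeomorphic to the feasible set of a passive network with two entries, in which all other nodes are exits and there is exactly one conflict.*

*Proof.* After barycentric subdivision, a set of vertices spans a simplex if and only if every two of them span an edge. Let $1,\dots,n$ be the vertices, and let $\mathcal I$ be the set of pairs that do not span an edge. The complex is then homeomorphic to
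$$\mathcal K=\Big\{y\in\mathbb R^n_{\ge0}\ \Big|\ \sum_iy_i=1,\ \ y_iy_j=0\text{ for }\{i,j\}\in\mathcal I\Big\}.$$

**Part I: The network.** The entries are $s$ and $t$. The exits are $r$, $o_0$, $o_1$, the nodes $a_1,\dots,a_n$, and two nodes $a_{ij},o_{ij}$ for each $\{i,j\}\in\mathcal I$. We prescribe
$$\pi_s=4,\qquad\pi_t=0,\qquad\pi_r\in[-1,4],\qquad\pi_v\in[0,4]\ \text{ for all other }v.$$
The only conflict is $(t,s)$.

Write $y_v=\psi(\pi_v)$, and abbreviate $y_i=y_{a_i}$ and $y_{ij}=y_{a_{ij}}$. Note that $y_s=2$. With $\lambda=(\sqrt3-1)/4$, consider the linear forms
$$\ell_0=y_s+2y_r,\qquad\ell_1=y_r+\sum_iy_i,\qquad\ell_{ij}=\lambda\Big(y_r+2y_{ij}+\sum_{l\ne i,j}y_l\Big)\quad(\{i,j\}\in\mathcal I).$$
We insert three kinds of pipes.

- For every form $\ell_\alpha$ and every term $c\,y_v$ in it, join $v$ to $o_\alpha$ and $v$ to $t$, each by a pipe of conductance $c$.
- Join each $a_{ij}$ to $a_i$ and to $a_j$, with conductance $1$.
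- Join each $a_i$ to $s$. The conductance $C_i$ is the sum of the conductances of all other pipes at $a_i$.

**Part II: Every $\pi\in P$ gives a point of $\mathcal K$.** Since $o_\alpha$ is an exit and $\pi_{o_\alpha}\ge0$, we have
$$0\le\beta_{o_\alpha}(\pi)\le\ell_\alpha,$$
and the second inequality is strict unless $\pi_{o_\alpha}=0$. On the other hand, $\sum_\alpha\ell_\alpha=\beta_t(\pi)\le0$. Hence all $\ell_\alpha$ vanish, and
$$\pi_{o_\alpha}=0,\qquad y_r=-1,\qquad\sum_iy_i=1,\qquad y_{ij}=\tfrac12(y_i+y_j).\tag{8}$$
In particular, $(y_1,\dots,y_n)$ determines $\pi$.

For $\{i,j\}\in\mathcal I$, put $m=\frac12(y_i+y_j)$ and $x=\frac12|y_i-y_j|\in[0,m]$. The pipes from $a_{ij}$ to $o_{ij}$ and $t$ have total conductance $4\lambda=\sqrt3-1$. So (8) gives
$$\begin{aligned}\beta_{a_{ij}}(\pi)&=\psi\big((m+x)^2-m^2\big)+\psi\big((m-x)^2-m^2\big)-(\sqrt3-1)m\\&=\sqrt x\,\big(\sqrt{2m+x}-\sqrt{2m-x}\big)-(\sqrt3-1)m .\end{aligned}\tag{9}$$
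This expression is strictly increasing in $x\in[0,m]$ and vanishes at $x=m$. It is therefore nonnegative exactly when $x=m$, that is, when $y_iy_j=0$. Thus $(y_1,\dots,y_n)\in\mathcal K$.

**Part III: Every point of $\mathcal K$ occurs.** Given $y\in\mathcal K$, define $\pi$ by $\pi_s=4$, $\pi_t=0$, $\pi_{a_i}=y_i^2$ and (8). The potential bounds hold. The loads at $t$ and at all $o_\alpha$ are zero, and by (9) so are the loads at all $a_{ij}$.

The node $s$ has the largest potential and $r$ has the smallest, so $\beta_s\le0\le\beta_r$. Finally, $a_i$ and all its neighbors other than $s$ have potentials in $[0,1]$. Hence $\beta_{a_i}\ge\sqrt3\,C_i-C_i\ge0$, and $\pi\in P$.

So $\pi\mapsto(y_1,\dots,y_n)$ is a continuous bijection from the compact set $P$ onto $\mathcal K$, and hence a homeomorphism. Since $\pi_s$ is fixed, Lemma 2.2 shows that $M$ is homeomorphic to $P$. □

**Remark 2.** In this network, $b_t=0$ for all $b\in M$. The theorem therefore also holds with one entry and one junction in place of two entries.

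The feasible sets in Theorems 4.4 and 5.1 have measure zero in $\mathbb R^V_0$, since two pressures are fixed. The last lemma shows that the same homotopy types occur for sets of positive probability under every nondegenerate Gaussian distribution on $\mathbb R^V_0$.

**Lemma 5.2.** *Take a network from Theorem 4.4 or 5.1. Let $M_\eta$ be its feasible set after every potential interval has been extended by $\eta$ at both ends. For all sufficiently small $\eta>0$, there is still exactly one conflict, $M$ is a deformation retract of $M_\eta$, and every component of $M_\eta$ has nonempty interior in $\mathbb R^V_0$.*

*Proof.* The conflict is a strict inequality, so it persists for small $\eta$, and no new conflict arises. With $\sigma$ from the proof of Lemma 2.2, we have $M_\eta=\{b\in B\cap\mathbb R^V_0\mid\rho(b)\le\eta\}$, where
$$\rho(b)=\tfrac12\max_{v,v'}\big(\sigma_v(b)-\sigma_{v'}(b)-\pi_v^{\max}+\pi_{v'}^{\min}\big).$$
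The function $\rho$ is continuous and semialgebraic on $B\cap\mathbb R^V_0$. By Hardt's triviality theorem [3, Theorem 9.3.2], it is a trivial fibration over some interval $(0,\eta_0]$. So $M_\eta$ deformation retracts onto $M_{\eta'}$ whenever $0<\eta'<\eta\le\eta_0$.

The compact semialgebraic pair $(M_\eta,M)$ can be triangulated. Hence $M$ is a strong deformation retract of a neighborhood in $M_\eta$ [8, Proposition A.5]. This neighborhood contains $M_{\eta'}$ for small $\eta'$. Performing the two deformations in turn retracts $M_\eta$ onto $M$.

In particular, every component of $M_\eta$ contains a point of $M$. By continuity of $\rho$, it contains a neighborhood of that point in the convex cone $B\cap\mathbb R^V_0$. This cone has full dimension in $\mathbb R^V_0$, which proves the last claim. □

## 6. Conclusion.

For passive networks of entries and exits, each of the three hypotheses of [6, Theorem 4.2] is enough by itself to make a nonempty feasible set contractible. For (H3) this follows from the known star-shapedness. For (H1) and (H2) it is proved here, and Example 1 shows that contractibility cannot be strengthened to star-shapedness in these two cases.

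One cycle, two entries and one conflict together already allow a disconnected feasible set. As long as compressors do not lie on cycles, the largest possible dimension of a hole with $k\ge1$ independent cycles is exactly $k-1$. For networks with holes, no choice of center and no homeomorphic transformation of the loads makes the feasible set star-shaped for the spheric-radial decomposition.

Our bound is sharp for every value of $k$, but we have not determined the largest dimension of a hole for each individual graph. Networks with compressors on cycles are also not covered.
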